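\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\defstyle}{\textbf}
\newcommand{\WLC}{\ensuremath{\mathsf{WLC}}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{All-or-nothing coordination \\ with efficient structural conventions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goranko, Kuusisto and R\"onnholm proved, by exhaustive search, that one structural convention wins every win-lose coordination game whose symmetries permit a sure win. We show that computing such a convention is polynomial-time equivalent to canonical labelling of graphs, and that far weaker conventions are just as costly. With $n$ players and at most $m$ choices each, simple guessing wins with probability at least $m^{1-n}$. Suppose that the probabilities of a structural convention are computable in polynomial time from the lists of choices and winning profiles. Suppose also that, for some $\eps>0$, it wins the solvable games with probability at least $(m^{1-n})^{1-\eps}$, for just one fixed $n\geq 2$ or just one fixed $m\geq 2$. We turn it into a polynomial-time convention that wins all solvable games with certainty. The corresponding problem for the purely rational principle of eliminating bad symmetries is equivalent to graph isomorphism.
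\end{abstract}

\section{Introduction}

\emph{Pure win-lose coordination games} (\WLC\ games) are one-step games in which the players either all win or all lose. Goranko, Kuusisto and R\"onnholm \cite{GKR} studied what can be achieved in them by a \emph{structural convention}: a rule, agreed before the game is known, that uses neither the names of the choices nor the names of the players. Two situations illustrate the problem:
\begin{itemize}
\item[(A)] $n$ friends must independently pick the same one of $m$ identical buildings;
\item[(B)] the task is the same, but the buildings have large floor plans, no two of them isomorphic, and each friend has drawn the plans in her own way.
\end{itemize}
In (A) the friends can only guess, and they meet with probability $m^{1-n}$. In (B) they can be sure to meet, by trying all numberings of the rooms and going to the building that yields the least adjacency matrix.

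The main theorem of \cite{GKR} (Theorems 5.1 and 5.2 there) extends this distinction to all games. Some games are \emph{structurally indeterminate}, and no structural convention wins them surely. All the other games, which we call \emph{solvable}, are surely won by one and the same convention. That convention examines every ordering of the players and of the choices. This leads to the question of the present paper:
\begin{quote}
\emph{How much computation does it take to win all solvable games? And can the players save any of it by settling for a small probability of winning?}
\end{quote}
We work under the following assumptions.
\begin{itemize}
\item A game is given by listing its choices and its winning profiles. For a fixed number of players this is polynomially equivalent to giving the payoff table.
\item The players randomise independently, and to compute a convention is to compute its probabilities exactly. Section~\ref{ssec:sampling} treats conventions that can only be sampled.
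\end{itemize}
Write $n$ for the number of players and $m$ for the largest number of choices of a player. Our results are the following.
\begin{enumerate}
\item[(i)] Winning all solvable games by a structural convention is polynomial-time equivalent to canonical labelling of graphs, so it is possible in quasipolynomial time. For every fixed $0<\eps<1$, it is also equivalent to winning solvable games with probability merely
\[
(m^{1-n})^{1-\eps},
\]
even if this is required only for one fixed $n\geq2$, or only for one fixed $m\geq2$ (Theorem~\ref{thm:main}). For instance, a polynomial-time convention that wins solvable two-player games with probability $m^{-0.99}$ yields one that surely wins all solvable games, with any number of players.

\item[(ii)] The exponent in (i) is the exact threshold. Probability $m^{1-n}$ is attainable in polynomial time whenever there is a winning profile. For fixed $n$, so is any constant multiple of it (capped at $1$) on solvable games. We also sharpen the impossibility half of the theorem of \cite{GKR}: a structurally indeterminate game is lost with probability at least $m^{1-n}$, and this bound is attained (Section~\ref{sec:upper}).

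\item[(iii)] On the games solved by the purely rational principle ES of \cite{GKR}, the same all-or-nothing law holds with graph isomorphism in place of canonical labelling (Theorem~\ref{thm:ES}).
\end{enumerate}
We do not decide whether the efficient conventions in (i) exist. By (i), that is the open question of whether graphs have a polynomial-time canonical labelling.

Strategies that respect the symmetries of a coordination game have been studied in, e.g., \cite{CH,AK,Hu}, and structural protocols for repeated \WLC\ games in \cite{GKR20,KR}. Treutlein et al.\ \cite{Tr} show that optimal label-free play results from optimising over symmetric strategies and breaking ties consistently. The closest complexity results that we know are those of Tewolde et al.\ \cite{Te}. They show that computing the symmetry group of a game is equivalent to graph isomorphism, and they classify the problem of finding some equilibrium that respects given symmetries. Those results do not limit the winning probability of an efficient convention, which need not compute the symmetries at all.

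On the graph side, Gurevich \cite{Gu} obtained canonical labellings from complete invariants, and Sheshadri \cite[Proposition 15.4]{Sh} from invariants of partial numberings with polynomial ambiguity. Our last step, Lemma~\ref{lem:beam}, is a variant of their arguments. The work specific to this paper is to extract what that step needs from a convention that is allowed to lose almost always. Other borrowed tools are credited where they are used.

\section{Win-lose coordination games and protocols}

\subsection{The setting}

We recall the framework of \cite{GKR}.

\begin{definition}
A \defstyle{\WLC\ game} is a structure $G=(A,C_1,\dots,C_n,W)$, where the nonempty sets $C_1,\dots,C_n$ partition the finite set $A$ of \defstyle{choices}, and $W\subseteq C_1\times\dots\times C_n$ is the set of \defstyle{winning profiles}. We put $m=\max_i|C_i|$ and call $b(G)=m^{1-n}$ the \defstyle{baseline} of $G$.
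\end{definition}

To exclude trivial cases, we assume that $n,m\geq2$ and $W\neq\emptyset$. We often view a profile as an $n$-element subset of $A$. The \defstyle{degree} of a choice is the number of winning profiles that contain it.

A \defstyle{renaming} from $G$ to $G'$ (a \emph{full renaming} in \cite{GKR}) is a bijection $A\to A'$ that maps each $C_i$ onto some $C'_j$ and maps $W$ onto $W'$. A renaming from $G$ to itself is an \defstyle{automorphism}. We write $[c]$ for the orbit of a choice $c$ under the automorphisms.

\begin{definition}
For a profile $w=(w_1,\dots,w_n)$, let $S_i(w)=C_i\cap\bigcup_j[w_j]$. The profile is \defstyle{good} if $S_1(w)\times\dots\times S_n(w)\subseteq W$. A game is \defstyle{solvable} if it has a good profile, and \defstyle{structurally indeterminate} otherwise.
\end{definition}

In the terminology of \cite{GKR}, the good profiles are those that exhibit no bad symmetry.

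\begin{example}
The edges below are the winning profiles of a two-player game with baseline $1/4$.
\begin{center}
\begin{tikzpicture}[scale=0.5,choice/.style={draw,circle,fill=black,inner sep=2.1pt}]
\node at (0,3) [choice,label=left:{$a_1$}] (a1) {};
\node at (0,2) [choice,label=left:{$b_1$}] (b1) {};
\node at (0,0.5) [choice,label=left:{$c_1$}] (c1) {};
\node at (2,3) [choice,label=right:{$a_2$}] (a2) {};
\node at (2,2) [choice,label=right:{$b_2$}] (b2) {};
\node at (2,1) [choice,label=right:{$c_2$}] (c2) {};
\node at (2,0) [choice,label=right:{$d_2$}] (d2) {};
\draw[thick] (a1)--(a2) (b1)--(b2) (c1)--(c2) (c1)--(d2);
\end{tikzpicture}
\end{center}
An automorphism exchanges the two upper edges, so neither of them is good. The two edges at $c_1$ are good, and the game is solvable.
\end{example}

\subsection{Structural protocols and their winning probabilities}

A \defstyle{mixed protocol} $\Pi$ assigns to every game $G$ a function $p_G:A\to[0,1]$ that is a probability distribution on each $C_i$ (cf.\ \cite{KR}). It is \defstyle{structural} if $p_{G'}(\pi(c))=p_G(c)$ for every renaming $\pi$ from $G$ to $G'$. Its winning probability is
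\[
\win(\Pi,G)=\sum_{w\in W}\ \prod_{i=1}^n p_G(w_i).
\]
A \defstyle{protocol} in the sense of \cite{GKR} gives each player a nonempty set $\Sigma(G,i)\subseteq C_i$. We identify it with the mixed protocol that is uniform on these sets. It \defstyle{solves} $G$ if it wins with probability $1$, and it is \defstyle{complete} if it solves all solvable games.

\begin{definition}
Let $0<\eps<1$. A mixed protocol $\Pi$ is \defstyle{$\eps$-effective} on a class of games if
\[
\win(\Pi,G)\geq b(G)^{1-\eps}
\]
for all $G$ in the class, with finitely many exceptions up to renaming. It is \defstyle{effective} on the class if this holds for some $\eps$. The \defstyle{basic classes} are, for $n,m\geq 2$:
\begin{itemize}
\item $\cP_n$, the solvable games with exactly $n$ players;
\item $\cM_m$, the solvable games whose largest choice set has exactly $m$ elements.
\end{itemize}
\end{definition}

When a mixed protocol is used as an oracle, we assume that its probabilities are rationals of polynomial bit length. This is automatic for protocols, and for mixed protocols computable in polynomial time.

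\subsection{Canonical labellings}

Graphs are finite, simple and nonempty. A \defstyle{canonical labelling} assigns to each graph an ordering of its vertices, so that isomorphic graphs get the same adjacency matrix. We use two known results.
\begin{itemize}
\item Graphs on $\nu$ vertices have a canonical labelling computable in quasipolynomial time $\exp((\log\nu)^{O(1)})$ (Babai \cite{Ba}).
\item For every fixed $D$, graphs of maximum degree at most $D$ have a canonical labelling computable in polynomial time (Babai and Luks \cite{BL}).
\end{itemize}
A canonical labelling gives an isomorphism test. No polynomial-time reduction in the other direction is known; see \cite{FG}.

\section{What structural conventions can achieve}\label{sec:upper}

\subsection{Guessing}

We begin with a structural mixed protocol that needs almost no computation.

\medskip
\textbf{Proportional guessing (PG):} \textsf{Play a choice of degree $d$ with probability $d/|W|$.}

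\begin{proposition}\label{prop:baseline}
\begin{enumerate}
\item[(a)] In every game $G$ we have $\win(\mathrm{PG},G)\geq b(G)$.
\item[(b)] If $G$ is structurally indeterminate, then $\win(\Pi,G)\leq 1-b(G)$ for every structural mixed protocol $\Pi$.
\end{enumerate}
For all $n,m\geq2$, there are games in which every structural mixed protocol wins with probability exactly $b(G)$, and structurally indeterminate games in which each wins with probability exactly $1-b(G)$.
\end{proposition}

\begin{proof}
(a) Let $w$ be uniform in $W$. Then $w_i$ has the distribution $p$ that PG prescribes to player $i$. Let $h_i$ be its entropy. By Jensen's inequality,
\[
\win(\mathrm{PG},G)=|W|\cdot\mathbb{E}\prod_i p(w_i)\geq |W|\,e^{-h_1-\dots-h_n}.
\]
Now use $h_1\leq\ln|W|$ and $h_i\leq\ln m$ for $i\geq2$.

(b) The function $p=p_G$ is constant on orbits. The automorphisms also permute the players; let $a$ be the size of the orbit of player $1$. In every other orbit $J$ of players, fix a player and a choice $d_J$ of that player with $p(d_J)\geq1/m$. For $c\in C_1$ put $U_c=[c]\cup\bigcup_J[d_J]$.

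The set $U_c$ meets every $C_i$, so it contains a profile $w$. We have $S_i(w)\subseteq U_c$ for all $i$, and $w$ is not good, so $U_c$ contains a losing profile. The choice of player $1$ in this profile lies in $[c]$. After applying an automorphism, we may assume that it is $c$. The resulting losing profile has probability at least $p(c)^a m^{a-n}$, and different $c$ give different profiles. By convexity, the probability of losing is at least
\[
m^{a-n}\sum_{c\in C_1}p(c)^a\geq m^{a-n}m^{1-a}=b(G).
\]

Finally, in the game (A) of the introduction every structural mixed protocol is uniform, and so wins with probability $b(G)$. Exchanging the winning and losing profiles gives a structurally indeterminate game with the same automorphisms, where the probability is $1-b(G)$.
\end{proof}

\subsection{Conventions from canonical labellings}\label{ssec:FGP}

A \defstyle{marked game} is a game with at most one distinguished choice, which renamings must respect. A \defstyle{canonical numbering} orders the choices of each marked game so that, whenever there is a renaming between two marked games, the order-preserving bijection is one.

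A canonical labelling of graphs gives a canonical numbering, as follows. The \defstyle{incidence graph} of a marked game has a vertex for every player, choice and winning profile. Each choice is joined to its owner and to the winning profiles containing it. We attach $2$, $3$ or $4$ leaves to a vertex according to its kind, and $5$ to the distinguished choice instead. Isomorphisms of incidence graphs induce exactly the renamings. It therefore suffices to restrict the canonical order of the vertices to the choices.

The next protocol follows the idea of \cite[Theorem 5.2]{GKR}, with an arbitrary canonical numbering in place of exhaustive search. Profiles are compared lexicographically as sets of numbers.

\medskip
\textbf{First good profile (FGP):} \textsf{As player $i$, play from $S_i(w)$, where $w$ is the first good profile. If there is none, play from $C_i$.}

\begin{lemma}\label{lem:FGP}
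$\mathrm{FGP}$ is structural and complete. It is computable in polynomial time with an oracle for the canonical numbering.
\end{lemma}

\begin{proof}
Completeness holds by the definition of a good profile. Let $\pi$ be a renaming from $G$ to $G'$, and let $\pi_0$ be the order-preserving one. If $G$ has no good profile, then neither does $G'$. Otherwise $\pi_0$ maps the first good profile $w$ of $G$ to the first good profile $w'$ of $G'$. The set $U=\bigcup_j[w_j]$ is preserved by the automorphism $\pi_0^{-1}\pi$. Hence $\pi(U)=\pi_0(U)=\bigcup_j[w'_j]$, and FGP is structural.

We find the orbits by comparing the numbered marked games $(G,c)$ for $c\in A$. To test whether $w\in W$ is good, we count the winning profiles in $\prod_iS_i(w)$ and compare the result with $\prod_i|S_i(w)|$.
\end{proof}

The same oracle gives nearly optimal play in the games that are not solvable. The proof uses the standard grid approximation for polynomials on a simplex (cf.\ \cite{KLP}).

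\begin{proposition}\label{prop:ptas}
Fix $n$ and $\delta>0$. With an oracle for a canonical numbering, one can compute in polynomial time a complete structural mixed protocol $\Pi^*$ such that $\win(\Pi^*,G)\geq(1-\delta)\win(\Pi,G)$ for all $n$-player games $G$ and all structural mixed protocols $\Pi$.
\end{proposition}

\begin{proof}
We use FGP except on structurally indeterminate $n$-player games. In such a game, an orbit $[c]$ meets the choice sets of one orbit of players, all in equally many elements. Let $u_c$ be the function that is uniform on each of these intersections and zero elsewhere. Put $t=\lceil n^2/\delta\rceil$. A \emph{candidate} is a function
\[
\frac1t\sum_J\sum_{s=1}^t u_{c_{J,s}},
\]
where $J$ ranges over the orbits of players and $c_{J,s}$ is a choice of a player in $J$. There are at most $|A|^{nt}$ candidates, and all are constant on orbits. Let $\Pi^*$ use the candidate with the largest winning probability, breaking ties by the canonical numbering. This is structural by the argument of Lemma~\ref{lem:FGP}.

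Given $\Pi$, draw the $c_{J,s}$ independently from the distribution that $\Pi$ gives to a fixed player of $J$. To play the resulting candidate, a player in $J$ picks a uniform index $s$ and follows $u_{c_{J,s}}$. With probability at least $1-n^2/t$, the $n$ indices are distinct. Conditionally on this, the choices are independent and distributed as under $\Pi$. So some candidate wins with probability at least $(1-\delta)\win(\Pi,G)$.
\end{proof}

\subsection{Beating the baseline by a constant factor}

\begin{proposition}\label{prop:constant}
Fix $n$ and $\kappa\geq1$. Some polynomial-time structural mixed protocol wins every $G\in\cP_n$ with probability at least $\min\{1,\kappa\, b(G)\}$.
\end{proposition}

\begin{proof}
Put $D=\lceil2^n\kappa\rceil$. Suppose first that all choices have degree at most $D$. Delete the player vertices and their leaves from the incidence graph. For each of the $n!$ orderings of the players, colour every choice by the position of its owner and by whether it is distinguished, coding the colours by numbers of leaves. These graphs have bounded degree. Label them canonically by \cite{BL}, and keep one with the least matrix. This is a polynomial-time canonical numbering of such games, and FGP solves the solvable ones.

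Otherwise call a choice \emph{heavy} if its degree exceeds $D$. A player with heavy choices plays uniformly among them with probability $1/2$, and uniformly among all her choices with probability $1/2$. The other players play uniformly. Every choice has probability at least $1/(2m)$, and some player makes a heavy choice with probability at least $1/2$. The winning probability is therefore at least $\frac12D(2m)^{1-n}\geq\kappa\,b(G)$.
\end{proof}

\section{On the limits of efficient conventions}\label{sec:lower}

We now show that every effective protocol yields a canonical labelling. We assemble games from lists of graphs, in such a way that a protocol can beat the baseline only by favouring some of the graphs over others. However slight this preference is, it is invariant under isomorphisms, and it can be used repeatedly.

\subsection{Test games}

A \defstyle{marked graph} $(X,\bar v)$ is a graph with a possibly empty sequence $v_1,\dots,v_\ell$ of distinct vertices. Let $Z$ be obtained by attaching two leaves to each vertex of $X$, and $i$ further leaves to $v_i$. Take two disjoint copies of $Z$ and subdivide every edge. Add a \defstyle{root} adjacent to all vertices of the two copies other than the subdivision vertices. We call the result the \defstyle{gadget} $H(X,\bar v)$. It has the following properties.
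\begin{itemize}
\item It is connected and bipartite. Its \emph{left} side consists of the root and the subdivision vertices. Both sides have at least five vertices.
\item The root is the unique vertex of maximum degree. So isomorphisms of gadgets preserve roots and sides.
\item The \defstyle{flip}, which exchanges the two copies, is an automorphism that fixes only the root.
\item Two gadgets are isomorphic exactly when their marked graphs are. Indeed, the gadget determines two disjoint copies of $Z$, hence $Z$ up to isomorphism, and the leaves of $Z$ reveal $X$ and $\bar v$.
\end{itemize}

Fix $0<\eps<1$ with $1/\eps$ an integer, and an integer $s_0$. Let $L=(H_1,\dots,H_k)$ be a list of $k\geq2$ gadgets. Let $H$ be their disjoint union, and $N$ the largest number of vertices of a gadget in $L$.

\paragraph{A fixed number $n$ of players.}
In the game $G_n(L)$, player $1$ chooses a left vertex of $H$, player $2$ chooses a right vertex, and every further player chooses from her own copy of $\{1,\dots,k\}$. The winning profiles are the tuples $(x,y,j,\dots,j)$ where $xy$ is an edge of $H_j$. Such a profile \defstyle{belongs to} $H_j$. We call $G_n(L)$ a \defstyle{test game} if $k\geq\max\{s_0,N^{1/\eps}\}$.

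\paragraph{A fixed number $m$ of choices.}
Fix a rational $\lambda$ with $1/m<\lambda\leq m^{-1+\eps/2}$. A partition of $\{1,\dots,k\}$ is \defstyle{balanced} if it has exactly $m$ blocks, each of size at most $\lambda k$. Let $\cF$ be a nonempty set of balanced partitions, and put
\[
d=|V(H)|+|E(H)|,\qquad t=s_0+2(d+k)/\eps.
\]
In the \defstyle{test game} $G(L,\cF)$, each player has a partition of $V(H)$, and her choices are her own copies of its blocks. There are
\begin{itemize}
\item one player for each vertex $x$, with blocks $\{x\}$ and its complement;
\item one player for each edge $xy$, with blocks $\{x,y\}$ and its complement;
\item $t$ \emph{guessing players} for each $P\in\cF$, with blocks $\bigcup_{j\in B}V(H_j)$ for $B\in P$.
\end{itemize}
For each vertex $x$ there is a winning profile $w(x)$, in which everybody chooses the block containing $x$. There are no other winning profiles. We say that $w(x)$ \defstyle{belongs to} the gadget containing $x$.

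\medskip
In every test game, the number of players or the size of a choice set is at least $s_0$. Both constructions take polynomial time, and both are invariant in the following sense.
\begin{enumerate}
\item[($\star$)] Let $\sigma$ be a permutation of $\{1,\dots,k\}$, and suppose that we have isomorphisms $H_j\to H'_{\sigma(j)}$ for all $j$. They induce a renaming from $G_n(L)$ to $G_n(L')$, and one from $G(L,\cF)$ to $G(L',\sigma(\cF))$. These renamings map the profiles belonging to $H_j$ onto those belonging to $H'_{\sigma(j)}$.
\end{enumerate}

\begin{lemma}\label{lem:solvable}
If some $H_j$ is isomorphic to no other entry of $L$, then $G_n(L)$ and $G(L,\cF)$ are solvable.
\end{lemma}

\begin{proof}
Every automorphism of $H$ fixes the root $\rho$ of $H_j$.

In $G_n(L)$, players $1$ and $2$ are the only ones with more than $k$ choices. Two vertices are adjacent exactly when they share a winning profile. So every automorphism of the game restricts to an automorphism of $H$, and fixes $\rho$. It therefore permutes the winning profiles that contain $\rho$. These form the product
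\begin{equation}\label{eq:box}
\{\rho\}\times\{y: y\text{ is adjacent to }\rho\}\times\{j\}\times\dots\times\{j\},
\end{equation}
so each of them is good.

An automorphism of $G(L,\cF)$ permutes the pairwise distinct profiles $w(x)$, and thus permutes $V(H)$. A block is the set of those $x$ for which $w(x)$ contains the corresponding choice, so this permutation maps blocks to blocks. The blocks of size two are exactly the edges of $H$. The permutation is therefore an automorphism of $H$, and it fixes $\rho$. So every automorphism of the game preserves $w(\rho)$ as a set of choices, and $w(\rho)$ is good.
\end{proof}

Suppose that the players follow a mixed protocol $\Pi$ in a test game. The \defstyle{weight} $\mu_j$ is the probability that they play a winning profile belonging to $H_j$. If $\Pi$ is structural, then in the situation of ($\star$) we have $\mu_j=\mu'_{\sigma(j)}$.

\begin{lemma}\label{lem:weights}
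If all weights in a test game $G$ are equal, then $\win(\Pi,G)<b(G)^{1-\eps}$.
\end{lemma}

\begin{proof}
Say that a choice \emph{touches} $H_j$ if it lies in a winning profile belonging to $H_j$. Let $I$ be a set of players each of whose choices touches at most $\gamma k$ gadgets. Let $p_{ij}$ be the probability that the choice of player $i$ touches $H_j$. Then $\sum_jp_{ij}\leq\gamma k$ for $i\in I$, and $\mu_j\leq\prod_{i\in I}p_{ij}$. Since the weights are equal, the inequality of arithmetic and geometric means gives
\[
\win(\Pi,G)=k\Big(\prod_j\mu_j\Big)^{1/k}\leq k\prod_{i\in I}\Big(\prod_jp_{ij}\Big)^{1/k}\leq k\gamma^{|I|}.
\]

In $G_n(L)$, let $I$ consist of all players and let $\gamma=1/k$. We get $\win(\Pi,G)\leq k^{1-n}$. Each player has at most $kN\leq k^{1+\eps}$ choices, so $b(G)^{1-\eps}\geq k^{(1-n)(1-\eps^2)}>k^{1-n}$.

In $G(L,\cF)$, let $I$ consist of the $g=t|\cF|$ guessing players and let $\gamma=\lambda$. There are $d+g$ players in all, and $\eps g/2\geq d+k$. Hence
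\[
\win(\Pi,G)\leq k\lambda^g<m^{k-g+\eps g/2}\leq m^{-d-(1-\eps)g}\leq b(G)^{1-\eps}.\qedhere
\]
\end{proof}

Until the end of Section~\ref{ssec:select}, let $\cK$ be a basic class and let $\Pi$ be a structural mixed protocol that is $\eps$-effective on $\cK$. Decreasing $\eps$ if necessary, we may assume that $1/\eps$ is an integer. We use the test games of the kind corresponding to $\cK$, with $s_0$ so large that none of them is an exception for $\Pi$. By Lemma~\ref{lem:weights}, \emph{the weights in a solvable test game are never all equal.}

Let $\cF_0$ be the set of all partitions of $\{1,\dots,2m\}$ into pairs. These partitions are balanced, and $\cF_0$ is preserved by all permutations.

\begin{lemma}\label{lem:GI}
Graph isomorphism is decidable in polynomial time with one query to $\Pi$.
\end{lemma}

\begin{proof}
Given $X$ and $Y$, let $L=(H(X),\dots,H(X),H(Y))$. If $\cK=\cP_n$, let $L$ have length $\max\{s_0,N^{1/\eps}\}$ and form $G_n(L)$. If $\cK=\cM_m$, let $L$ have length $2m$ and form $G(L,\cF_0)$. Compute the weights. If $X\cong Y$, they are all equal by ($\star$). Otherwise the game is solvable by Lemma~\ref{lem:solvable}, so they are not all equal.
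\end{proof}

\subsection{Selecting from long lists}\label{ssec:select}

\begin{definition}
A \defstyle{selector} consists of an increasing polynomial $K\geq2$ and a rule of the following kind. Given a list of at least $K(N)$ pairwise non-isomorphic gadgets, each with at most $N$ vertices, it returns a nonempty proper sublist. The set of isomorphism types returned depends only on the set of isomorphism types given.
\end{definition}

For $\cP_n$, the entries of largest weight give a selector. For $\cM_m$ there is an obstacle. We need a set $\cF$ of balanced partitions that does not depend on the order of the list, and the set of all balanced partitions is exponentially large. We overcome this by first asking $\Pi$ about all sublists of length $2m$. Whatever its answers are, they single out a polynomial number of balanced partitions.

Let $r\geq2$, and let $f$ assign to every $r$-element subset of a finite set $V$ a nonempty proper subset of it. The \defstyle{pattern} of a tuple of $r$ distinct elements is
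\[
\varphi(a_1,\dots,a_r)=\{i: a_i\in f(\{a_1,\dots,a_r\})\}.
\]
For $Q\subseteq V$, write $x\equiv_Qy$ if $x=y$, or if $x,y\notin Q$ and $\varphi(x,\bar a)=\varphi(y,\bar a)$ for every tuple $\bar a$ of $r-1$ distinct elements of $Q$. This is an equivalence relation, and it becomes finer as $Q$ grows. Its number of classes is bounded in terms of $r$ and $|Q|$. Placing $x$ and $y$ in another position of the tuple would define the same relation.

\begin{lemma}\label{lem:split}
For all $r\geq2$ and $0<\eta<1$ there is a number $q$ with the following property. For every $V$ with $|V|\geq2r/\eta$ and every $f$ as above, there is a set $Q\subseteq V$ with $|Q|\leq q$ such that all classes of $\equiv_Q$ have size at most $\eta|V|$.
\end{lemma}

\begin{proof}
We first show that every $S\subseteq V$ with $|S|\geq2r$ has an $(r-1)$-element subset $R$ such that each class of $\equiv_R$ contains at most $(1-\frac1{4r})|S|$ elements of $S$.

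Choose distinct $a_1,\dots,a_r,b_1,\dots,b_r\in S$ uniformly at random. Given $\bar a$ and the set $\{b_1,\dots,b_r\}$, the pattern $\varphi(\bar b)$ is uniform among the subsets of $\{1,\dots,r\}$ of one size between $1$ and $r-1$. There are at least two such subsets, so $\varphi(\bar a)\neq\varphi(\bar b)$ with probability at least $1/2$.

Change $\bar a$ into $\bar b$ one coordinate at a time. For some $i$, the step that replaces $a_i$ by $b_i$ changes the pattern with probability at least $\frac1{2r}$. Fix the values of $b_1,\dots,b_{i-1},a_{i+1},\dots,a_r$ so that the conditional probability is still at least $\frac1{2r}$, and let $R$ be the set of these values. Conditionally, $(a_i,b_i)$ is a uniform pair of distinct elements of $S\setminus R$, and $a_i\not\equiv_Rb_i$ with probability at least $\frac1{2r}$. If a class occupies a fraction $\alpha$ of $S\setminus R$, then this probability is at most $2(1-\alpha)$. Hence $\alpha\leq1-\frac1{4r}$. The remaining classes that meet $S$ are singletons in $R$, so $R$ is as required.

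Now start with $Q=\emptyset$. In each round, take every class $S$ of $\equiv_Q$ with $|S|>\eta|V|$, and add the corresponding set $R$ to $Q$. A round adds at most $r/\eta$ elements. After $h$ rounds, every class has size at most $\max\{\eta,(1-\frac1{4r})^h\}\,|V|$. Take $h=\lceil4r\ln(1/\eta)\rceil$ and $q=\lceil hr/\eta\rceil$.
\end{proof}

\begin{lemma}\label{lem:selector}
A selector is computable in polynomial time with an oracle for $\Pi$. Each call uses at most two batches of non-adaptive queries.
\end{lemma}

\begin{proof}
Let $L$ be a list of $k$ pairwise non-isomorphic gadgets. All test games built from $L$ or its sublists are solvable by Lemma~\ref{lem:solvable}. In each of them, the entries of largest weight therefore form a nonempty proper sublist.

If $\cK=\cP_n$, we require $k\geq s_0+N^{1/\eps}$ and return the entries of largest weight in $G_n(L)$. This is a selector by ($\star$).

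Let $\cK=\cM_m$. Put $r=2m$ and $\eta=\min\{\lambda-\frac1m,\frac1{2m}\}$, and let $q$ be given by Lemma~\ref{lem:split}. We require $k\geq2r/\eta$ and put $V=\{1,\dots,k\}$. For each $r$-element set $E\subseteq V$, let $L_E$ be the corresponding sublist, and let $f(E)$ consist of the indices of largest weight in $G(L_E,\cF_0)$. This is the first batch of queries. By ($\star$), the order of $L_E$ does not affect $f(E)$.

Let $\cF$ be the set of all balanced partitions of $V$ that are coarser than or equal to $\equiv_Q$ for at least one $Q$ with $|Q|\leq q$. There are $O(k^q)$ sets $Q$, and each $\equiv_Q$ has a bounded number of classes. So $\cF$ can be listed in polynomial time.

To see that $\cF\neq\emptyset$, take $Q$ as in Lemma~\ref{lem:split}. Distribute the classes of $\equiv_Q$ among $m$ bins, always adding the next class to a smallest bin. The sizes of two bins never differ by more than $\eta k$. In the end, every size is within $\eta k$ of $k/m$, so it is positive and at most $\lambda k$.

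We return the entries of largest weight in $G(L,\cF)$; this query is the second batch. Suppose that $L'$ is another list, with $H_j\cong H'_{\sigma(j)}$ for all $j$. By ($\star$), we have $f'(\sigma(E))=\sigma(f(E))$ for all $E$. Hence $\cF'=\sigma(\cF)$. A second application of ($\star$) shows that the returned sublists correspond under $\sigma$.
\end{proof}

\subsection{From effective protocols to complete ones}

The remaining step follows the method of \cite{Gu,Sh}. We build a vertex ordering one vertex at a time, keeping polynomially many candidates.

\begin{lemma}\label{lem:beam}
A canonical labelling is computable in polynomial time with oracles for graph isomorphism and for a selector.
\end{lemma}

\begin{proof}
Let $X$ have $\nu$ vertices, and let $N$ be a polynomial in $\nu$ that bounds the sizes of all gadgets $H(X,\bar v)$. We keep a list of sequences of distinct vertices, starting with just the empty sequence. We repeat the following three steps $\nu$ times.
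\begin{enumerate}
\item Replace every sequence by all its extensions by one new vertex.
\item By testing gadgets for isomorphism, keep one sequence $\bar v$ for each isomorphism type of $(X,\bar v)$ that occurs.
\item While the list has at least $K(N)$ entries, apply the selector to their gadgets and keep only the selected entries.
\end{enumerate}
The list is never empty and never has more than $\nu K(N)$ entries. Each call of the selector shortens it, so the total time is polynomial.

After every step and every call of the selector, the set of isomorphism types of the marked graphs in the list depends only on the isomorphism type of $X$. This follows by induction. The type of a marked graph determines the set of types of its extensions; step 2 does not change the set of types; and for step 3 we use the definition of a selector.

At the end, every entry is an ordering of all vertices, and its type is determined by, and determines, the corresponding adjacency matrix. We output the entry with the least matrix.
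\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cK$ be one of the classes $\cP_n$ with $n\geq2$, or $\cM_m$ with $m\geq2$. The following are equivalent.
\begin{enumerate}
\item[(1)] Graphs have a canonical labelling computable in polynomial time.
\item[(2)] Some polynomial-time structural protocol solves all \WLC\ games that are not structurally indeterminate.
\item[(3)] For some $0<\eps<1$, a polynomial-time structural mixed protocol wins the games $G\in\cK$ with probability at least $b(G)^{1-\eps}$, with finitely many exceptions up to renaming.
\end{enumerate}
More generally, any solution to one of these three tasks, efficient or not, can be used as an oracle to solve the other two in polynomial time. Unconditionally, a complete structural protocol is computable in quasipolynomial time.
\end{theorem}

\begin{proof}
A canonical labelling gives a complete structural protocol by Lemma~\ref{lem:FGP}. A complete protocol wins every game of $\cK$ with probability $1$, so it is effective on $\cK$. An effective structural mixed protocol gives an isomorphism test and a selector by Lemmas~\ref{lem:GI} and~\ref{lem:selector}, and hence a canonical labelling by Lemma~\ref{lem:beam}. All these are polynomial-time oracle reductions. The last statement follows from Lemma~\ref{lem:FGP} and \cite{Ba}.
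\end{proof}

By Proposition~\ref{prop:ptas}, condition (3) also yields nearly optimal polynomial-time play in the structurally indeterminate games with any fixed number of players. On the other hand, with $\eps=0$ the inequality in (3) is already met by PG.

\begin{remark}
The proof also applies to smaller gains over the baseline. Fix $0<\alpha<1$, and suppose that a polynomial-time structural mixed protocol wins all but finitely many $G\in\cP_n$ with probability at least $b(G)\exp((\ln m)^\alpha)$. In $G_n(L)$ we have $k\leq m\leq kN$, and equal weights give a winning probability of at most $k^{1-n}$. So the weights in a solvable $G_n(L)$ differ once $k\geq s_0$ and $\exp((\ln k)^\alpha)>N^{n-1}$. Using lists of this length, we get a canonical labelling in time $\exp(O((\log\nu)^{1/\alpha}))$. For $\alpha>1/2$ this would be faster than even the isomorphism test of \cite{HJ}, which takes time $\exp(O((\log\nu)^2/(\log\log\nu)^{1/6}))$.
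\end{remark}

\section{Pure rationality and sampled conventions}

\subsection{Elimination of bad symmetries}

The strongest symmetry principle that \cite{GKR} proposes as purely rational corresponds to the following structural protocol.

\medskip
\textbf{Elimination of bad symmetries (ES):} \textsf{Play any choice that lies in a good profile. If there is none, play any choice.}
\medskip

\noindent
A game is \defstyle{ES-solvable} if this protocol solves it. Unlike FGP, it makes no selection among the good profiles.

\begin{theorem}\label{thm:ES}
For every basic class $\cK$, the following are equivalent.
\begin{enumerate}
\item[(1)] Graph isomorphism is decidable in polynomial time.
\item[(2)] Structural indeterminacy is decidable in polynomial time.
\item[(3)] $\mathrm{ES}$ is computable in polynomial time.
\item[(4)] Some polynomial-time structural mixed protocol is effective on the $\mathrm{ES}$-solvable games in $\cK$.
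\end{enumerate}
\end{theorem}

\begin{proof}
Isomorphism tests on the incidence graphs of the marked games $(G,c)$ give the orbits. The orbits give the good profiles, as in Lemma~\ref{lem:FGP}. So (1) implies (2) and (3). Clearly (3) implies (4).

Consider a winning profile $(x,y,i,\dots,i)$ of $G_n(L)$. If $H_i$ is isomorphic to another entry of $L$, then exchanging the two gadgets moves $y$ to a non-neighbour of $x$. If $x$ is not a root, then the flip of $H_i$ does the same. In either case the profile is not good. Together with Lemma~\ref{lem:solvable}, this shows that $G_2(H(X),H(Y))$ is structurally indeterminate exactly when $X\cong Y$. So (2) implies (1).

To derive (1) from (4), it suffices to show that the test games in the proof of Lemma~\ref{lem:GI} are ES-solvable when $X\not\cong Y$, since effectiveness is used there only for these games. The list contains at least two copies of $H(X)$. Let $\rho$ be the root of $H(Y)$. In $G_n(L)$, all good profiles contain $\rho$ by the previous paragraph. So ES plays inside the product \eqref{eq:box} and wins.

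In $G(L,\cF_0)$, every vertex $x\neq\rho$ is moved to some $x'\neq x$ by a flip or by an exchange of two copies of $H(X)$. By ($\star$), this map induces an automorphism of the game. Hence $\prod_iS_i(w(x))$ contains a profile in which the player of $x$ chooses $\{x\}$ and the player of $x'$ chooses $\{x'\}$. That profile is losing. So $w(\rho)$ is the only good profile, and ES wins.
\end{proof}

It is suggested in \cite{GKR} that principles could be described in a formal logic. For Choiceless Polynomial Time with counting (CPT), we get a lower bound without complexity assumptions. We rely on a result in a recent preprint \cite[Theorem C]{Sh}: no CPT program decides, for graphs with two connected components, whether the components are isomorphic.

\begin{corollary}
Let $\Sigma$ be a structural protocol, and suppose that a CPT program computes $\Sigma(G,1)\cup\Sigma(G,2)$ from each two-player game $G$. Then $\Sigma$ is not effective on the $\mathrm{ES}$-solvable two-player games.
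\end{corollary}

\begin{proof}
Otherwise the test of Lemma~\ref{lem:GI} is correct for $\Sigma$, by the preceding proof. A CPT program can carry it out for both orderings $(X,Y)$ of the components. It builds $G_2(L)$ as a hereditarily finite structure of polynomial size, tagging the copies by natural numbers. It then runs the program for $\Sigma$ on this structure, and counts in each gadget the edges with both ends selected. These counts are proportional to the weights. So the program decides whether $X\cong Y$, contrary to the cited result.
\end{proof}

\subsection{Conventions that can only be sampled}\label{ssec:sampling}

Players may run a randomised algorithm without knowing its output probabilities, and the algorithm may depend on how the game is written down. A \defstyle{sampler} is any polynomial-time randomised algorithm that takes a presentation of a game and a player, and returns a choice of that player. We allow algorithms to draw uniform random integers. If each player runs the sampler, with private randomness, on her own uniformly random presentation of the game, we obtain a structural mixed protocol.

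Amplification is still possible in this setting, provided that the new convention may include a shared random string and may fail with small probability. We use rounding with a shared random shift, as in \cite{SZ,ILPS}.

\begin{theorem}\label{thm:sampler}
Suppose that the mixed protocol of some sampler is effective on a basic class. Then graph isomorphism is in $\mathrm{BPP}$. Moreover, players who share a random string can win every solvable game with probability at least $1-\delta$, in time polynomial in its size and in $1/\delta$, whichever presentations of the game they receive.
\end{theorem}

\begin{proof}
Let the mixed protocol $\Pi$ be $\eps$-effective. For $\theta\in[0,1)$ and a game $G$, put
\[
M=2nm,\qquad z(c)=\lfloor Mp_G(c)+\theta\rfloor+1.
\]
Let $\Pi_\theta$ be the structural mixed protocol obtained by normalising $z$ on each $C_i$. Since $Mp_G(c)\leq z(c)\leq Mp_G(c)+2$, each choice gets probability at least $p_G(c)/(1+1/n)$. Hence $\win(\Pi_\theta,G)\geq\win(\Pi,G)/e$. Up to renaming, only finitely many games have $b(G)^{-\eps/2}<e$. So all the $\Pi_\theta$ are $(\eps/2)$-effective with a common finite set of exceptions, and the same test games work for all of them.

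Let $\theta$ be uniform in $\{0,1/T,\dots,(T-1)/T\}$. Call $\theta$ \emph{safe} for $G$ if no number $Mp_G(c)+\theta$ is within $1/(3T)$ of an integer. Each choice excludes at most one value, so $\theta$ is safe with probability at least $1-|A|/T$. Safety is invariant under renamings. For safe $\theta$, estimates of the $p_G(c)$ with error less than $1/(3TM)$ determine $\Pi_\theta$ on $G$ exactly. By Hoeffding's inequality, sampling gives such estimates with failure probability $\zeta$, in time polynomial in the size of $G$, in $T$ and in $\log(1/\zeta)$.

The test of Lemma~\ref{lem:GI} is correct for every $\Pi_\theta$. Taking $T=10|A|$ and $\zeta=1/10$ puts graph isomorphism in BPP, and repetition makes the error exponentially small.

Now let a solvable game be given. The players find its orbits by isomorphism tests. They apply Lemmas~\ref{lem:selector} and~\ref{lem:beam} to its incidence graph, answering the $s$-th batch of selector queries by $\Pi_{\theta_s}$. Here $\theta_1,\theta_2,\dots$ are independent and are read from the shared string. Finally they follow FGP.

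Consider first the ideal run, in which all answers are exact. For fixed $\theta_1,\theta_2,\dots$, it computes a canonical labelling. Indeed, the proofs of the two lemmas only require that corresponding batches, in runs on isomorphic inputs, are answered by the same effective structural protocol. So the players win in the ideal run.

Up to renaming, the games in the $s$-th batch are the same for all players and depend only on the given game and on $\theta_1,\dots,\theta_{s-1}$. Let $B$ be a polynomial bound on the total number of choices in all queried games, and take $T\geq2B/\delta$. With probability at least $1-\delta/2$, every $\theta_s$ is safe for all games in its batch. In that event, polynomially many samples let each player reproduce her ideal run, including the isomorphism tests, with probability at least $1-\delta/(2n)$. A union bound finishes the proof.
\end{proof}

\section{Concluding remarks}

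We have determined the cost of the universal convention of \cite{GKR}, up to polynomial-time reductions. Either all solvable games can be surely won in polynomial time, or no polynomial-time structural mixed protocol improves the exponent of guessing on any basic class. For the principle ES, the same alternative is governed by graph isomorphism. Thus, in computational terms, the step from this form of pure rationality to conventions is the step from isomorphism testing to canonical labelling.

Several questions remain open.
\begin{itemize}
\item For fixed $n$, any constant factor over the baseline is attainable in polynomial time, while a factor $m^\eps$ is as hard as canonical labelling. We have not determined what is attainable in between.
\item We do not know whether the shared random string in Theorem~\ref{thm:sampler} can be removed.
\item Can the players win all solvable games efficiently if they can efficiently recognise them? By Theorems~\ref{thm:main} and~\ref{thm:ES}, this holds exactly if a polynomial-time isomorphism test for graphs implies a polynomial-time canonical labelling.
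\end{itemize}

\end{document}
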